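# STOCHASTIC PROGRAMS WITH RECOURSE: PERTURBATIONS WHICH THE FIRST STAGE CAN AND CANNOT UNDO

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Walkup and Wets [14] singled out simple recourse and stable recourse as forms of the two-stage program which one may hope to solve. This paper asks whether a program can be solved to high accuracy when it is merely close to such a form, or when its data have been perturbed at random. The number of random variables is held fixed, and both stages may be large.

Our principal result is negative. With one random variable and nearly simple recourse, the problem is #P-hard, and it stays so under every small perturbation which preserves the zeros of the recourse matrix. The optimal first-stage decision cancels the part of the perturbation which would have made the problem easy. We also show that, for programs with bounded solutions, noise which is independent between sufficiently small cells of the sample space cannot be cancelled and leads to a polynomial algorithm.

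The programs to be considered are

$$\text{Minimize}\quad z(x)=cx+E\{\operatorname{Min}_y\, q(\xi)y\} \tag{1.1a}$$

$$\text{subject to}\quad Ax\le b \tag{1.1b}$$

$$T(\xi)x+Wy=p(\xi),\qquad y\ge 0. \tag{1.1c}$$

Here $x\in \mathbb R^n$, the matrix $W$ is fixed and of size $m\times\bar n$, the variable $\xi$ is uniform on $[0,1]^k$, and $T,p,q$ are affine in $\xi$. The *entries* of the program are the elements of $c,A,b,W$ and the coefficients of $T,p,q$. They are rational.

Write $K_1=\{x\mid Ax\le b\}$ and $t=p(\xi)-T(\xi)x$. A basis is *optimal* for $(t,q)$ if its primal solution $y$ and its dual solution $\pi$ are both feasible for the second-stage program. A decision is *$\varepsilon$-optimal* if it is feasible and its cost is within $\varepsilon$ of the minimum.

For $R\ge1$ and $0<\sigma\le1$, we call the program *$(R,\sigma)$-bounded* if:

- its entries have modulus at most $R$, and $K_1$ is a nonempty subset of $[-R,R]^n$;
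- whenever $x\in K_1$, $\xi\in[0,1]^k$, and $(t,q)$ is within $\sigma$ of $(p(\xi)-T(\xi)x,\ q(\xi))$ in the maximum norm, an optimal basis exists, and every optimal basis has $\|y\|_1,\|\pi\|_1\le R$.

For such a program and fixed $k$, discretizing $\xi$ gives an $\varepsilon$-optimal decision in time polynomial in the length of the data, $R$ and $1/\varepsilon$. Our concern throughout is whether $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$, as it can for linear programs.

For simple recourse, $W=[I,-I]$, it can: the expected cost separates by rows [14], each term can be integrated exactly, and the ellipsoid method applies. With $k$ unrestricted the general problem is #P-hard; see Dyer and Stougie [7] and Hanasusanto, Kuhn and Wiesemann [10]. Buchheim [5] proved #P-hardness for $k=1$, and gave a polynomial algorithm when both $k$ and $m$ are fixed. His hard instances for $k=1$ use coefficients specified to exponential precision, and he asks whether this case is strongly #P-hard.

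One might expect so delicate a construction to disappear under perturbation, as the bad examples for the shadow-vertex simplex method do in the smoothed analysis of Spielman and Teng [13]. For well-scaled linear programs the matrix need not even be perturbed; see Kelner and Spielman [11] and Bach, Black, Huiberts and Kafer [1].

* * * * *

We shall use one special form and three kinds of perturbation. *Noise of size $\sigma$ and mesh $\zeta$* means a uniform variable on $[-\sigma,\sigma]$, rounded toward zero to a multiple of $\zeta$, a power of $1/2$. Noise is drawn once and becomes part of the known data.

(i) *Nearly simple recourse:* $W=[I-F^+,\,-I-F^-]$, where $F^+$ and $F^-$ are strictly lower triangular with absolute column sums at most $1/10$.

(ii) *A $\sigma$-neighbor:* every entry of $c,b,p,q$, and every nonzero entry of $W$, is changed by at most $\sigma$. The matrix $A$ and each coefficient matrix of $T$ are changed by a matrix, possibly dense, whose absolute row and column sums are at most $\sigma$. The changes need not be random.

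(iii) *Global noise:* independent noise is added to each component of $c$ and to the constant term of each component of $p$ and $q$.

(iv) *Local noise:* the same, except that $[0,1]^k$ is cut into $M^k$ congruent cubical cells, and the noise in $p$ and $q$ is drawn independently for each cell.

Section II constructs programs with $k=1$, nearly simple recourse and entries from a fixed finite set, all of whose $\sigma_0$-neighbors are #P-hard to solve to exponential accuracy. The radius $\sigma_0$ does not depend on the size of the program. This answers Buchheim's question. It also excludes a smoothed polynomial algorithm for perturbations that keep the zeros of $W$, unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.

Section III shows that the difficulty is created by the optimization. For a bounded program under global noise, at a decision chosen in advance, the recourse is with high probability stable on each of polynomially many regions, and $z(x)$ can then be computed exactly. Section IV proves that under sufficiently fine local noise this remains true around the optimal decision, whatever the number of first-stage variables, and derives the algorithm.

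## II. Stochastic Programs with Nearly Simple Recourse

Nearly simple recourse retains one feature of simple recourse: the second stage can be solved by inspection. We write $u^\pm=\max(\pm u,0)$.

**Proposition (2.1).** *Suppose the recourse is nearly simple and every component of $q$ lies in $[0.9,1.1]$. For each $t$ the unique optimal solution is $y=(u^+,u^-)$, where $u$ is given by the recursion*

$$u=t+F^+u^++F^-u^-. \tag{2.2}$$

*The solutions for two right-hand sides satisfy*

$$0.9\,\|u-u'\|_1\le\|t-t'\|_1\le1.1\,\|u-u'\|_1. \tag{2.3}$$

*Every dual feasible $\pi$ has $\|\pi\|_\infty\le1.3$, and no optimal basis contains both columns belonging to one row.*

*Proof.* The dual constraints give $\|\pi\|_\infty\le1.1+0.1\|\pi\|_\infty$. The same inequality holds for the multipliers of the triangular basis which takes one column from each pair according to the signs of $u$. For any such $\pi$, the two reduced costs in a pair have sum at least $1.8-0.26>0$. Hence they cannot both vanish, and all nonbasic reduced costs of the triangular basis are positive. This proves optimality and uniqueness. Finally, (2.3) follows from (2.2) and the identity $|a^+-b^+|+|a^--b^-|=|a-b|$. ||

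We call $u_j$ the *level* of row $j$. For a Boolean circuit $\varphi$ with $N$ inputs, $\#\varphi$ denotes the number of inputs it accepts.

**Theorem (2.4).** *Fix a rational $\kappa$ with $0<\kappa\le1/100$. There are a rational $\sigma_0>0$ and a finite set of rationals with the following property. From any circuit $\varphi$ with $N$ inputs one can construct in polynomial time a program $P(\varphi)$ with $k=1$, entries in that set, and nearly simple recourse with absolute column sums of $F^\pm$ at most $5\kappa$. Every $\sigma_0$-neighbor $P'$ of $P(\varphi)$ satisfies:*

*(a) $P'$ has complete recourse and is $(R,\sigma_0)$-bounded with $R=O(m)$.*

*(b) At any optimal decision of $P'$, at least $2^N$ bases are needed to supply an optimal basis for almost every $\xi$.*

*(c) From $\varphi$, the data of $P'$, and any $\kappa^{3m}$-optimal rational decision of $P'$, the number $\#\varphi$ can be computed in deterministic polynomial time.*

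**Corollary (2.5).** *For $k=1$, with complete fixed recourse and entries in a fixed finite set, it is #P-hard to find an $\varepsilon$-optimal decision, and #P-hard to find the optimal value within $\varepsilon$, when $\varepsilon$ is given in binary.*

**Corollary (2.6).** *Let $k=1$, and let independent noise of size $\sigma$, with polynomially many binary places, be added to all entries except the zeros of $W$. Suppose an algorithm finds, for every $(R,\sigma)$-bounded program with nearly simple recourse, an $\varepsilon$-optimal decision of the perturbed program with probability at least $2/3$, in time polynomial in the length of the data, $R$, $1/\sigma$ and $\log(1/\varepsilon)$. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$. The same conclusion holds for global noise, even of the constant size $\sigma_0$.*

The rest of this section contains the proofs. Producing exponentially many pieces by repeated folding is familiar from Goldfarb [8] and Ben-Tal and Nemirovski [4], and Buchheim [5] used folds to index binary strings. Simulating a circuit by a linear program goes back to [6]. That the Klee–Minty cube survives perturbation of its nonzero entries is noted in [1].

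These devices use exponentially small quantities, which additive noise in $p$ overwhelms. We arrange for the first stage to remove that noise exactly, as a least-absolute-deviation fit does when most observations lie on a line. The errors in $W$ and $q$ cannot be removed, and the construction must tolerate them.

### The construction

By adding unused inputs we may suppose $N$ larger than any given constant. Put

$$K=2N^2,\qquad D=2K,\qquad \tau=10^{-D},\qquad \varrho=N4^{-N},\qquad \omega=100\xi-96.$$

Given bits $e_0,\dots,e_{K+1}$, divide $e_0,\dots,e_{K-1}$ into $N$ blocks of length $2N$. Call the string *accepted* if $e_{K+1}=1$ and $\varphi$ accepts the vector of block parities. Build a circuit of NOR gates $1,\dots,G$, in topological order, whose last gate is true exactly when the string is **not** accepted. At polynomial cost we may suppose that every node has fan-in and fan-out at most two.

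We name the rows after their levels. There are two *input* rows $r_0,v_0$, with right-hand sides $\omega$ and $\omega-2$. There is one *output* row $o$. All other rows are *internal*.

Each noninput row $j$ has $p_j=0$ and two first-stage variables of its own, so that $t_j=-x_j^0-\xi x_j^1$. Omitting the terms $t_j$, the recursion (2.2) for these rows is

$$\begin{aligned}
r_{i+1}&=\kappa r_i^+ &&(0\le i<3D+2G),\\
v_{i+1}&=2\kappa v_i^+ &&(0\le i<D),\\
w_0&=\kappa(v_D^+-2r_D^+),\\
w_{j+1}&=\kappa(2r_{D+1+j}^+-3w_j^+-3w_j^-) &&(0\le j\le K),\\
g_i&=\kappa\Big(r_{3D+2i}^+-\sum_{a\to i}a^+\Big) &&(1\le i\le G),\\
o&=\kappa g_G^+.
\end{aligned} \tag{2.7}$$

The sum runs over the predecessors of gate $i$, with $w_j$ standing for the bit $e_j$. The absolute column sums of $F^\pm$ are at most $5\kappa$.

All second-stage costs equal $1$, and $Ax\le b$ describes $[-1,1]^n$. The first-stage cost is

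$$cx=-E\{\chi\cdot(x_o^0+\xi x_o^1)\},$$

where $\chi=1$ for $|\omega|<1$ and $\chi=-1$ elsewhere. This completes the definition of $P(\varphi)$.

Now let $P'$ be a $\sigma$-neighbor. Constants in $O(\cdot)$ will depend on $\kappa$ only. We take $\sigma$ sufficiently small and $N$ sufficiently large in terms of $\kappa$.

Divide each column of $W$, and its cost, by the modulus of its diagonal entry. The recourse is then nearly simple, all costs are $1+O(\sigma)$, and (2.7) holds with each coefficient multiplied by its own factor $1+O(\sigma)$. Also

$$[-\tfrac12,\tfrac12]^n\subset K_1\subset[-2,2]^n.$$

Part (a) of the theorem now follows from Proposition (2.1).

Let $\mathbf t(x)\in\mathbb R^n$ list the coefficients of the affine functions $t_j$ in the noninput rows. Then $\mathbf t(x)=\tilde p-(I+S)x$, where $\|\tilde p\|_\infty\le\sigma$ and $S$ has absolute row and column sums at most $2\sigma$. Thus $\mathbf t$ is a bijection. For an affine function of $\xi$, let $\|\cdot\|$ be its maximum modulus on $[0,1]$. Corresponding increments satisfy

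$$\|\Delta x+\Delta\mathbf t\|_1+\|\Delta r_0\|+\|\Delta v_0\|=O(\sigma)\,\|\Delta\mathbf t\|_1. \tag{2.8}$$

Moreover,

$$\|r_0-\omega\|+\|v_0-(\omega-2)\|=O(\sigma)\qquad\text{if }\|x\|_\infty\le3. \tag{2.9}$$

Let $\lambda$ be the product of the perturbed coefficients along the path $r_0,r_1,\dots,r_{3D+2G},g_G,o$. Then $(\kappa/2)^m\le\lambda\le\tau$, and since $m\ge4D$ we have $\kappa^{3m}\le\lambda\tau^2$.

For an affine function $\ell$ of $\xi$, let $x(\ell)$ be the decision for which $t_j\equiv0$ in every internal row and $t_o=-\lambda\ell$. Put $\ell^*=(\omega+1)/2$. If $\|\ell-\ell^*\|\le1$, then $\|x(\ell)\|_\infty=O(\sigma+\lambda)$, so $x(\ell)$ is feasible.

### Cancellation of the perturbation

**Lemma (2.10).** *Let $x\in K_1$, define $\ell$ by $t_o=-\lambda\ell$, and let $U$ be the sum of $\|t_j\|$ over the internal rows. Then $z(x)\ge z(x(\ell))+U/20$.*

*Proof.* Both decisions have maximum norm at most $3$, and they have the same $t_o$. By (2.8) their first-stage costs and their input levels differ by $O(\sigma U)$. Let $t_{\rm int}$ and $u_{\rm int}$ be the internal parts of $t$ and $u$ at $x$.

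Suppose $\xi\le0.95$. By (2.9) the input levels are negative at both decisions, so they feed no other row. All internal levels at $x(\ell)$ vanish. At $x$ the internal rows cost at least $0.9\|u_{\rm int}\|_1$, and they lower the cost of the output row by at most $0.11\|u_{\rm int}\|_1$. Apply (2.3) to the internal rows. The second-stage cost at $x$ exceeds that at $x(\ell)$ by at least

$$0.7\,\|t_{\rm int}(\xi)\|_1-O(\sigma U).$$

For $\xi>0.95$, (2.3) shows that the difference is at least $-1.3\|t_{\rm int}(\xi)\|_1-O(\sigma U)$.

Every affine function $a$ satisfies $\int_0^1|a|\ge\|a\|/4$. Integration therefore gives

$$z(x)-z(x(\ell))\ge\big(0.7/4-2\cdot0.05-O(\sigma)\big)U\ge U/20.\quad ||$$

### Counting with perturbed coefficients

At $x(\ell)$ write the output level as $o=\lambda(f-\ell)$. Thus $\lambda f$ is the contribution of the last gate.

**Lemma (2.11).** *Suppose $\|\ell-\ell^*\|\le1$, and consider the decision $x(\ell)$. Let $\xi^\circ$ be the zero of $v_0$. There are sets $\mathcal A,\mathcal U$, lying within $O(2^{-K})$ of $\xi^\circ$, and a number $\Lambda>0$ such that:*

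*(a) $0\le f\le r_0^+$ everywhere, $f=r_0^+$ outside $\mathcal A\cup\mathcal U$, and $f=0$ on $\mathcal A\setminus\mathcal U$;*

*(b) $\Pr(\mathcal A)=\Lambda\,(2^{-N}\#\varphi+O(\varrho))$ and $\Pr(\mathcal U)+\tau=O(\varrho\Lambda)$.*

*For rational $\ell$, the number $\Lambda$ is computable in polynomial time.*

*Proof.* Where $r_0\le0$ we also have $v_0<0$, so all internal levels vanish. Suppose henceforth that $r_0>0$, and put $s_j=w_j/r_{D+1+j}$. By (2.7),

$$s_0=\Gamma\,\frac{v_0^+}{r_0}-\alpha,\qquad s_{j+1}=\alpha_j-\mu_j^+s_j^+-\mu_j^-s_j^-. \tag{2.12}$$

The constants here are computable from the data. They satisfy $\alpha,\alpha_j=2+O(\sigma)$, $\mu_j^\pm=3+O(\sigma)$, and $1.5^D\le\Gamma\le3^D$. In particular $1/\Gamma\le2^{-K}$.

Set $e_j=1$ if $s_j>0$, and $e_j=0$ otherwise. Let $\mathcal A$ be the set on which this string is accepted. Let $\mathcal U$ be the set on which $0<s_j<2^{-D}$ for some $j\le K+1$.

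We claim that, outside $\mathcal U$, the quantity $g_i^+$ equals the first term of its equation in (2.7) when gate $i$ is true, and is zero when the gate is false. We use induction on $i$ and the fact that each coefficient is within a factor $2$ of its nominal value. False predecessors contribute nothing. It suffices to show that a true predecessor $a$ has $a^+\ge4r_{3D+2i}$, since this forces $g_i\le0$.

- For an earlier gate, $a^+/r_{3D+2i}\ge(\kappa/2)(2\kappa)^{-2}\ge4$.
- For $a=w_j$, the same ratio is at least $2^{-D}(2\kappa)^{-D-1}\ge4$.

This proves the claim. Even on $\mathcal U$, the quantity $g_i^+$ cannot exceed that first term. Part (a) follows.

Let $J=[-3/2,3/2]$. Under each map $s_j\mapsto s_{j+1}$, every point of $J$ has exactly two preimages. They have opposite signs and both lie in $J$. The condition $e_{K+1}=1$ says that $s_K$ lies in

$$J^*=(-\alpha_K/\mu_K^-,\ \alpha_K/\mu_K^+)\subset J.$$

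Hence, for any prescribed signs of $s_0,\dots,s_{K-1}$, the values of $s_0$ producing those signs and $e_{K+1}=1$ form an interval in $J$ of length

$$|J^*|\prod_{j<K}\frac1{\mu_j^{\operatorname{sign}s_j}}. \tag{2.13}$$

The total length of these intervals is

$$V=|J^*|\prod_{j<K}\Big(\frac1{\mu_j^+}+\frac1{\mu_j^-}\Big)\ge2^{-K}.$$

Under normalized length on their union, (2.13) makes $e_0,\dots,e_{K-1}$ independent. For each bit the probabilities of the two values differ by at most $1/2$. For each block parity they therefore differ by at most $4^{-N}$. Consequently the accepted values of $s_0$ have total length $V(2^{-N}\#\varphi+O(\varrho))$.

The values of $s_0$ corresponding to $\mathcal U$ also lie in $J$. Since every $\mu_j^\pm\ge2$, their total length is at most $(K+2)2^{-D}=O(\varrho V)$.

It remains to pass from $s_0$ to $\xi$. By (2.9) and (2.12), $s_0$ traverses $J$ exactly once, on an interval within $O(1/\Gamma)$ of $\xi^\circ$. On that interval

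$$\frac{d\xi}{ds_0}=\frac{r_0(\xi^\circ)}{\Gamma v_0'}\,\big(1+O(1/\Gamma)\big),$$

where $v_0'$ is the slope of $v_0$. Take $\Lambda=Vr_0(\xi^\circ)/(\Gamma v_0')$. The two probability estimates follow, and $\tau/\Lambda=O(10^{-D}3^D2^K)=O(\varrho)$. ||

### Reading the count from the decision

*Proof of Theorem (2.4).* Part (a) has been proved. Let $\hat x$ be $\kappa^{3m}$-optimal, and define $\hat\ell$ by $t_o=-\lambda\hat\ell$ at $\hat x$. The function $Z(\ell)=z(x(\ell))/\lambda$ is finite and convex on the plane of affine functions. By Lemma (2.10),

$$Z(\hat\ell)\le Z(\ell)+\tau^2\qquad\text{whenever }\|\ell-\ell^*\|\le1. \tag{2.14}$$

Write $Z=Z_1+Z_2+Z_3$ as follows.

The term $\lambda Z_1$ is the first-stage cost plus the expected cost of the rows $r_0,\dots,r_D,v_0,\dots,v_D$. The cost of these rows is a combination of $r_0^\pm$ and $v_0^\pm$ with known, bounded, affine coefficients. Its expectation is an explicit rational function of the four coefficients of $r_0$ and $v_0$. In the range (2.9), that function has bounded first and second derivatives. By (2.8), on the ball $\|\ell-\ell^*\|\le1$ the function $Z_1$ has second derivatives $O(1)$, and its gradient is within $O(\sigma)$ of that of $-E\{\chi\ell\}$. This gradient is computable exactly in polynomial time.

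The term $\lambda Z_2$ is the expected cost of the remaining internal rows. These depend on $\ell$ only through $r_D$ and $v_D$, whose increments are $O((3\kappa)^D\lambda\|\Delta\ell\|)$. By (2.3), applied to these rows, both $Z_2$ and each value $f(\xi)$ are $O(\tau)$-Lipschitz functions of $\ell$.

The last term is

$$Z_3=E\{q_o^+(f-\ell)+a\,(\ell-f)^+\},\qquad a=q_o^++q_o^-,$$

where $q_o^\pm(\xi)$ are the two costs of the output row.

We first locate $\hat\ell$. Put $H(\ell)=E\{|\ell-\omega^+|-\chi(\ell-\omega^+)\}$. The estimates above and Lemma (2.11) give, for $\|\ell-\ell^*\|\le1$,

$$Z(\ell)-Z(\ell^*)=H(\ell)-H(\ell^*)+O(\sigma+2^{-K}).$$

Now $H\ge0$, and $H(\ell)=0$ only if $\ell-\omega^+$ has everywhere the weak sign of $\chi$. This forces $\ell=\omega^+$ at $\omega=\pm1$, that is, $\ell=\ell^*$. Also $H(\ell^*)=0$. Thus $H$ exceeds a positive absolute constant on the sphere $\|\ell-\ell^*\|=1/10$. For small $\sigma$ and large $N$, convexity of $Z$ and (2.14) give $\|\hat\ell-\ell^*\|<1/10$.

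In particular $x(\hat\ell)$ is feasible. If $\hat x$ is optimal, Lemma (2.10) forces $U=0$, so $\hat x=x(\hat\ell)$. By (2.13), all $2^K$ sign patterns of $w_0,\dots,w_{K-1}$ then occur with positive probability. By Proposition (2.1) they require different bases. This proves (b).

For (c), take $r_0,f,\xi^\circ,\mathcal A,\mathcal U,\Lambda$ at the decision $x(\hat\ell)$. The graph of $\hat\ell$ crosses that of $r_0^+$ exactly twice, with slopes differing by at least a positive constant. In a fixed neighborhood of $\xi^\circ$, where $\omega$ is close to $2$, it lies between $0$ and $r_0$ with a fixed margin.

Add to $\hat\ell$ the constant $h=\pm\tau$. This changes $Z_2$ and $f$ by $O(\tau^2)$. If $f$ were equal to $r_0^+$, the change in $E\{a(\ell-f)^+\}$ would be $hE\{a;\,\hat\ell>r_0^+\}+O(\tau^2)$. The set $\mathcal A$ contributes a further $hE\{a;\mathcal A\}$, with an error $O(\tau\Pr(\mathcal U))$ from the set $\mathcal U$. Hence

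$$Z(\hat\ell+h)-Z(\hat\ell)=h\big(\gamma+E\{a;\mathcal A\}\big)+O\big(\tau^2+\tau\Pr(\mathcal U)\big),$$

where

$$\gamma=\frac{d}{dh}Z_1(\hat\ell+h)\Big|_{h=0}-E\{q_o^+\}+E\{a;\ \hat\ell>r_0^+\}.$$

The number $\gamma$ is rational and computable in polynomial time. Using (2.14) with both signs of $h$, and then Lemma (2.11), we obtain

$$-\gamma=E\{a;\mathcal A\}+O(\tau+\Pr(\mathcal U))=a(\xi^\circ)\Lambda\,\big(2^{-N}\#\varphi+O(\varrho)\big).$$

Since $2^N\varrho=N2^{-N}$ tends to zero, $\#\varphi$ is the integer nearest to $-2^N\gamma/(a(\xi^\circ)\Lambda)$.

Every smallness condition imposed on $\sigma$ depended on $\kappa$ alone, so a single $\sigma_0$ serves for all circuits. ||

*Proof of Corollary (2.5).* The assertion about decisions is the case $P'=P(\varphi)$. For values, compare $P(\varphi)$ with the neighbor in which only the cost of $g_G^+$ is raised, by $\sigma_0$. Both minima are attained at decisions $x(\ell)$. Since $T$ is unperturbed, $f$ does not depend on $\ell$. The optimal values therefore differ by $\sigma_0\lambda\kappa^{-1}E\{f\}$. By Lemma (2.11),

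$$E\{f\}=E\{\omega^+\}-2\Lambda\,\big(2^{-N}\#\varphi+O(\varrho)\big).$$

Polynomially many binary places of the two values thus determine $\#\varphi$. ||

*Proof of Corollary (2.6).* Let $\sigma$ be $\sigma_0$ divided by the largest dimension of a matrix in $P(\varphi)$. Every outcome of the noise is then a $\sigma_0$-neighbor. Draw the noise, run the algorithm, and apply Theorem (2.4)(c). This computes $\#\varphi$ in polynomial time with probability at least $2/3$. Global noise changes no matrix, so in that case we may take $\sigma=\sigma_0$. ||

## III. Piecewise Stable Recourse at a Prescribed Decision

In the terminology of [14], the recourse is in effect stable on a region if one basis is optimal throughout that region. We now show that global noise does produce piecewise stability at a decision which is independent of the noise. The two lemmas will be needed again in Section IV.

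Throughout the rest of the paper $k$ is fixed, and distances are in the maximum norm. Put $d=k+m+n+\bar n$ and $L=d^2R^2$. For $0<\theta\le1$ put

$$\rho=\frac{\theta\sigma}{d^2R},\qquad \delta=\frac{\rho^2}{7R}. \tag{3.1}$$

In an $(R,\sigma)$-bounded program, the data $(t,q)$ change by at most $L(|\Delta x|+|\Delta\xi|)$ as $(x,\xi)$ varies in $K_1\times[0,1]^k$.

**Proposition (3.2).** *Take $\theta=1$. Let an $(R,\sigma)$-bounded program receive global noise of size $\sigma$ and mesh at most $\delta/2$, and let the rational decision $x\in K_1$ be independent of the noise. The expected number of bases which are optimal at $x$ for some $\xi$ is at most $3\lceil2L/\delta\rceil^k$. For $0<\beta<1$, with probability at least $1-\beta$, the value $z(x)$ is computed exactly in time polynomial in $R$, $1/\sigma$, $1/\beta$ and the lengths of $x$ and the perturbed data.*

The proof is given after the lemmas. The first uses the device of translating a random vector so as to give a basis positive margins, which we have adapted from [1, 2].

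**Lemma (3.3).** *Suppose the entries of $W$ have modulus at most $R$. Let $\nu(t,q)$ be the number of bases which are optimal, with $\|y\|_1,\|\pi\|_1\le R$, for some data within $\delta$ of $(t,q)$. If $(t,q)$ is uniform on a cube of radius $\sigma$, then $E\{\nu\}\le1+2\theta$.*

*Proof.* Let $S_B$ be the part of the cube on which the basis $B$ is counted. Translate it by $(\rho W\mathbf 1_B,\ \rho\mathbf 1_{B^c})$. This adds $\rho$ to every basic variable and to every nonbasic reduced cost, and leaves $\pi$ unchanged. The translated sets lie in the concentric cube of radius $\sigma(1+\theta/d)$.

Suppose the translates for two different bases meet. These bases are then optimal for data $(t_1,q_1)$ and $(t_2,q_2)$ within $2\delta$ of each other. They have margins $\rho$, with $\|y_i\|_1\le2R$ and $\|\pi_i\|_1\le R$. For the reduced costs $\bar q_i=q_i-\pi_iW$ we have

$$(\bar q_1-\bar q_2)(y_1-y_2)=(q_1-q_2)(y_1-y_2)-(\pi_1-\pi_2)(t_1-t_2).$$

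Each basis contains a column missing from the other, so complementary slackness makes the left side at most $-2\rho^2$. The right side is at least $-12\delta R>-2\rho^2$, a contradiction.

The translates are therefore disjoint. Comparison of volumes gives $E\{\nu\}\le(1+\theta/d)^d\le1+2\theta$. ||

**Lemma (3.4).** *Let $x$ be rational, and let $C$ be a rational cube on which $T,p,q$ are affine. Suppose an optimal basis exists at $x$ for every $\xi\in C$, and at most $\nu$ different bases occur as optimal bases there. Then the integral of the second-stage cost over $C$, and a subgradient of this integral with respect to $x$, can be computed exactly in time polynomial in $\nu$ and the length of the input.*

*Proof.* The values of $\xi$ for which a given basis is optimal are described by $\bar n$ affine inequalities. Maintain a list of bases, initially empty, and subdivide $C$ by the hyperplanes of their inequalities. Each open chamber lies either inside or outside the region of each listed basis. If some chamber lies outside all these regions, find an optimal basis at a rational point of it and add that basis to the list.

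After at most $\nu$ additions every chamber has an optimal basis. Since $k$ is fixed, each subdivision has polynomial size and can be constructed and triangulated in polynomial time. On a chamber, the cost $\pi(\xi)t(\xi)$ and the subgradient $-\pi(\xi)T(\xi)$ are quadratic in $\xi$, so they can be integrated exactly. ||

*Proof of Proposition (3.2).* Cut $[0,1]^k$ into $\lceil2L/\delta\rceil^k$ congruent cubes. On each, the actual data lie within $\delta$ of the data at the center with unrounded noise. Lemma (3.3) bounds the expected number of bases on that cube by $3$. Now sum over the cubes, and apply Markov's inequality and Lemma (3.4). ||

The programs $P(\varphi)$ satisfy the hypotheses of this proposition with $R=O(m)$. Under the same global noise, then, they are easy to evaluate at a prescribed decision and hard to minimize, although their objectives are convex. This does not conflict with the ellipsoid method, whose queries depend on the noise.

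## IV. Stochastic Programs with Local Noise

Under local noise, each cell has very little influence on the objective. We shall show that the optimal decision is consequently almost independent of the noise in any one cell. This permits the use of Lemma (3.3) at the optimum.

**Theorem (4.1).** *Fix $k$, and let $0<\beta<1$. There is a number $M_0$, bounded by a polynomial in $d,R,1/\sigma,1/\beta$, with the following property. Let an $(R,\sigma)$-bounded program receive local noise of size $\sigma$ on $M^k$ cells, where $M\ge M_0$ and the mesh is at most $1/M$. Given $R,\sigma,\beta$, one can compute in polynomial time a polytope $X\subset K_1$ such that, with probability at least $1-\beta$:*

*(a) $X$ contains every optimal decision of the perturbed program.*

*(b) If $\nu_C$ is the number of bases optimal for some $(x,\xi)\in X\times C$, then $\sum_C(\nu_C-1)\le\beta M^k$. Thus, on all but a fraction $\beta$ of the cells, the recourse is stable for all $x\in X$ with one and the same basis.*

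*(c) For every $0<\varepsilon<1$, an $\varepsilon$-optimal decision of the perturbed program is found in time polynomial in $M$, the length of the data, and $\log(1/\varepsilon)$.*

We first need a continuous analogue of the isolation lemmas of [12] and [3].

**Lemma (4.2).** *Let $\Phi$ be continuous on a nonempty compact subset of $[-R,R]^n$, and let $c$ be uniform on a cube of radius $\sigma$. The probability that two $\eta$-optimal points of $cx+\Phi(x)$ are more than $\delta'$ apart is at most $8nR\eta/(\sigma\delta'^2)$.*

*Proof.* Fix all components of $c$ except $c_i=s$, and let $\psi(s)$ be the minimum. This function is concave, with slopes in $[-R,R]$. Therefore

$$\Delta(s)=2\psi(s)-\psi(s+h)-\psi(s-h)$$

is nonnegative and has integral at most $2Rh^2$ over the line.

Suppose $x$ and $x'$ are $\eta$-optimal at $s$, with $x_i'-x_i>\delta'$. Using $x$ at $s+h$ and $x'$ at $s-h$ gives $\Delta(s)\ge h\delta'-2\eta$. With $h=4\eta/\delta'$ this is $2\eta$. Such values of $s$ therefore have measure at most $16R\eta/\delta'^2$. Divide by $2\sigma$ and sum over $i$. ||

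*Proof of Theorem (4.1).* Take $\theta=\beta^2/4$ in (3.1), and put

$$\delta'=\frac{\delta}{8L},\qquad \eta=\frac{\beta\sigma\delta'^2}{16dR},\qquad M_0=\frac{6RL}{\eta}.$$

Let $z$ be the perturbed objective. We compare it with three other functions on $K_1$:

- $z^\circ$ uses the unrounded noise in $c$;
- $z^C$ omits the integral over the cell $C$;
- $z^{\rm mid}$ replaces $\xi$, in each cell $C$, by the center $\xi_C$.

The second-stage value $Q(t,q)$ has modulus at most $L$. Hence $|z-z^C|\le L/M$. Also $|z-z^\circ|\le nR/M\le L/M$.

If $\pi$ is optimal for $(t,q)$ and $y'$ for $(t',q')$, dual feasibility gives

$$Q(t,q)-Q(t',q')\le\pi(t-t')+(q-q')y'.$$

This inequality and its counterpart with the data exchanged give $|z-z^{\rm mid}|\le2RL/M$.

All these functions are thus within $\eta/2$ of $z^\circ$, and all their minimizers are $\eta$-optimal for $z^\circ$. Apply Lemma (4.2), conditionally on the noise in the cells. With probability at least $1-\beta/2$,

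$$\text{all minimizers of } z,\ z^{\rm mid}\text{ and the functions } z^C \text{ are within }\delta'\text{ of one another.} \tag{4.3}$$

A minimizer $x^{\rm mid}$ of $z^{\rm mid}$ is obtained from a linear program with $M^k$ scenarios. Set

$$X=\{x\in K_1\mid\ |x-x^{\rm mid}|\le\delta'\}.$$

Then (4.3) implies (a).

Let $x^C$ be the lexicographically least minimizer of $z^C$. It is independent of the noise in $C$. Let $(t_C,q_C)$ be the second-stage data at $(x^C,\xi_C)$, formed with the unrounded noise of $C$. Conditionally on all the other noise, this point is uniform on a cube of radius $\sigma$.

Boundedness gives $\nu(t_C,q_C)\ge1$, and Lemma (3.3) gives $E\{\nu(t_C,q_C)-1\}\le2\theta$. By Markov's inequality, with probability at least $1-2\theta/\beta=1-\beta/2$,

$$\sum_C\big(\nu(t_C,q_C)-1\big)\le\beta M^k. \tag{4.4}$$

Suppose (4.3) and (4.4) both hold. Every $x\in X$ is within $2\delta'$ of $x^C$. For $(x,\xi)\in X\times C$, the distance of the actual data from $(t_C,q_C)$ is therefore at most

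$$L(2\delta'+1/M)+1/M\le\delta.$$

Hence $\nu_C\le\nu(t_C,q_C)$, which proves (b).

By (b) and Lemma (3.4), the value of $z$ and a subgradient can be computed exactly, in polynomial time, at every rational point of $X$. This holds simultaneously for all such points, including those chosen with knowledge of the noise. Run the central-cut ellipsoid method in the affine hull of $X$ [9]. It uses the inequalities of $X$ to cut off infeasible points, and asks for values and subgradients only at points of $X$. It minimizes $z$ over $X$ to within $\varepsilon$ in the time stated. By (a), the result is $\varepsilon$-optimal over $K_1$. ||

Theorem (4.1) applies in particular to the programs $P(\varphi)$. The same programs thus remain hard under noise drawn once, and become polynomially solvable, with high probability, under noise of the same size drawn independently on sufficiently many cells.

Two cases are not settled here. Theorem (2.4) preserves the zeros of $W$, and its construction lets $T$ depend on $\xi$. We do not know whether the difficulty survives a dense perturbation of $W$, or whether it survives when $T$ is constant and the slopes of $p$ are perturbed.

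## References

[1] E. Bach, A. E. Black, S. Huiberts and S. Kafer, "Beyond Smoothed Analysis: Analyzing the Simplex Method by the Book", arXiv:2510.21613.

[2] E. Bach and S. Huiberts, "Optimal Smoothed Analysis of the Simplex Method", arXiv:2504.04197.

[3] R. Beier and B. Vöcking, "Typical Properties of Winners and Losers in Discrete Optimization", SIAM J. Comput., 35 (2006), pp. 855-881.

[4] A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone", Math. Oper. Res., 26 (2001), pp. 193-205.

[5] C. Buchheim, "On the Complexity of Two-Stage Stochastic Linear Optimization with Small Second Stage", arXiv:2605.25028, version of October 2026.

[6] D. Dobkin, R. J. Lipton and S. Reiss, "Linear Programming Is Log-Space Hard for P", Inform. Process. Lett., 8 (1979), pp. 96-97.

[7] M. Dyer and L. Stougie, "Computational Complexity of Stochastic Programming Problems", Math. Programming, 106 (2006), pp. 423-432.

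[8] D. Goldfarb, "On the Complexity of the Simplex Method", in Advances in Optimization and Numerical Analysis, Kluwer, Dordrecht, 1994, pp. 25-38.

[9] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, second edition, Springer, Berlin, 1993, Chapters 3, 4 and 6.

[10] G. A. Hanasusanto, D. Kuhn and W. Wiesemann, "A Comment on 'Computational Complexity of Stochastic Programming Problems'", Math. Programming, 159 (2016), pp. 557-569.

[11] J. A. Kelner and D. A. Spielman, "A Randomized Polynomial-Time Simplex Algorithm for Linear Programming", Proc. 38th ACM Symposium on Theory of Computing, 2006, pp. 51-60.

[12] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching Is as Easy as Matrix Inversion", Combinatorica, 7 (1987), pp. 105-113.

[13] D. A. Spielman and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time", J. ACM, 51 (2004), pp. 385-463.

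[14] D. W. Walkup and R. J. B. Wets, "Stochastic Programs with Recourse: Special Forms", Proceedings of the Princeton Symposium on Mathematical Programming (H. W. Kuhn, ed.), Princeton University Press, 1970.
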